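\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tp}{\tilde p}
\newcommand{\tx}{\tilde x}
\newcommand{\ty}{\tilde y}
\newcommand{\tz}{\tilde z}
\def\1{\boldsymbol{1}}
\def\0{\boldsymbol{0}}
\def\qed{\hfill$\blacksquare$}

\begin{document}
\title{\LARGE\bf A sharp threshold between contraction and chaos for the\\ SIRS epidemic model on time-varying networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when the Susceptible-Infected-Recovered-Susceptible (SIRS) epidemic model forgets its initial condition on every bounded, uniformly connected, time-varying network. With three or more nodes, this happens if and only if the recovery and loss-of-immunity rates satisfy $\gamma_i\le2\delta_i$ at every node. Under this condition, for any number of nodes, the flow is nonexpansive in an explicit Finsler metric that depends neither on the network nor on the rates. On every such network, all solutions with nonzero initial infection then converge to each other. If the network is also periodic, either the disease dies out or a unique endemic periodic solution attracts all of them. Conversely, if there are at least three nodes and $\gamma_i>2\delta_i$ at just one of them, then some smooth, periodic, undirected network produces chaos. With at least $2d+3$ nodes, the period map of such a network can approximate any continuous map of the $d$-dimensional cube into its interior.
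\end{abstract}

\section{Introduction}

A basic question about an epidemic model is whether its long-run behavior is determined by the contact pattern alone, or also by how the outbreak started. For the Susceptible-Infected-Susceptible (SIS) model on a connected network, the contact pattern is enough. Above the epidemic threshold, every nonzero solution converges to the same equilibrium if the network is static \cite{LY}, and to the same periodic solution if it is periodic \cite{AM}. Under Markovian switching, it converges in law to a unique endemic distribution \cite{BS}. These results rest on the monotonicity and sublinearity of the SIS dynamics. Related extinction and persistence criteria are given in \cite{Rami,Pare}.

Temporary immunity, described by the Susceptible-Infected-Recovered-Susceptible (SIRS) model, destroys monotonicity. Gatti and Como \cite{GC} showed that much of the SIS picture nevertheless survives on a static connected network. The equilibria are the fixed points of a monotone map. Above the threshold, the endemic equilibrium is unique, locally asymptotically stable, and monotone in the interaction matrix. They conjecture that it attracts every solution with nonzero initial infection. Global results under additional hypotheses appear in \cite{Muroya,Yang}.

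Contacts, however, change with seasons, calendars, and interventions, and then immunity can matter a great deal. Extinction and persistence in periodic compartmental models are governed by the linearization at the disease-free equilibrium \cite{WZ,RMB}, and seasonal SIRS models have endemic periodic solutions under suitable threshold conditions \cite{GOS}. These results do not say whether such a solution is unique or attracting. With long-lasting immunity, forcing a single population can cause subharmonics \cite{Smith}, resonance \cite{Dushoff}, and chaos. Chaos was proved for the forced SIR model with births in \cite{BRR}, and was studied by asymptotic and numerical methods for slow loss of immunity in \cite{Gai}. We know of no earlier work that determines how much immunity is compatible with SIS-like behavior on all time-varying networks.

In this paper, we answer this question exactly for networks with at least three nodes. The condition is that, at every node, \emph{the mean immune period be at most twice the mean infectious period}. Under it, we construct a Finsler metric in which the flow is nonexpansive on every network (Theorem~\ref{th:contraction}). On bounded, uniformly connected networks, all solutions with nonzero initial infection then merge (Theorem~\ref{th:merge}), which gives a global threshold theorem in the periodic case (Corollary~\ref{co:periodic}). If the condition fails at a single node, by however little, then some periodic undirected network has a horseshoe (Theorem~\ref{th:chaos}). With more nodes, periodic networks approximate arbitrary discrete-time dynamics (Theorem~\ref{th:universal}). These networks are designed for the purpose: they have long periods and low prevalence, and we do not claim that they are typical.

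The first half of the analysis follows the approach of contraction theory \cite{LS,RBS,FS}. Our metric modifies Thompson's part metric \cite{Thompson}, which is the natural one for the SIS model (see, e.g., \cite{BS}). As in the Gershgorin argument of \cite{GC}, dividing by the infected fractions reduces the problem to a single node. The new ingredient is a quadratic correction that accounts for immunity. The second half is in the spirit of Smale's realization theorem \cite{Smale}, and obtains the horseshoe by the method of covering relations \cite{ZG}.

The rest of the paper has the following structure. Section~\ref{sec:model} presents the model and two preliminary estimates. Section~\ref{sec:contraction} constructs the metric, and Section~\ref{sec:stability} derives the stability results. Section~\ref{sec:chaos} proves that the condition is sharp. The lemmas are proved in the appendices.

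\section{Time-varying network SIRS epidemic model}\label{sec:model}

This section fixes the model and collects two estimates that hold for all rates.

Let $\V$ be a set of $n$ nodes. Node $i$ has recovery rate $\gamma_i>0$ and loss-of-immunity rate $\delta_i>0$, and $\bar\gamma=\max_i\gamma_i$. We write $[v]$ for the diagonal matrix with diagonal $v$, $|\cdot|$ for the maximum norm and the induced matrix norm, and $a_+=\max\{a,0\}$.

A \emph{network} is a bounded measurable function $W:\R_+\to\R_+^{\V\times\V}$, with self-loops allowed. We set $\bar w=\sup_t|W(t)|$. The susceptible, infected, and recovered fractions $p_i=(x_i,y_i,z_i)$ obey
\begin{equation}\label{sirs}
\begin{cases}
\dot x_i=-u_ix_i+\delta_iz_i\\
\dot y_i=u_ix_i-\gamma_iy_i\\
\dot z_i=\gamma_iy_i-\delta_iz_i
\end{cases}
\qquad u_i=\sum_jW_{ij}(t)y_j
\end{equation}
for almost every $t$. For constant $W$, this is the model of \cite{GC}.

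Let $\Delta$ be the probability simplex in $\R^3$, and let $\Delta^\circ$ be the set of its points with positive coordinates. By standard arguments, \eqref{sirs} is well posed on $\X=\Delta^\V$, its solutions depend smoothly on the initial state, and $\X^\circ=(\Delta^\circ)^\V$ is positively invariant. A solution is \emph{infected} if $y(0)\ne\0$. The last equation in \eqref{sirs} gives
\begin{equation}\label{zbound}
z_i(t)\le\max\Big\{z_i(0),\frac{\gamma_i}{\delta_i}\max_{0\le s\le t}y_i(s)\Big\}.
\end{equation}
It also shows that, if $y(t)\to\0$, then the solution converges to the disease-free equilibrium $(x,y,z)=(\1,\0,\0)$.

A network is \emph{uniformly connected} if there are $\tau,\omega>0$ such that, for every $t\ge0$, the links $(i,j)$ with
$$\int_t^{t+\tau}W_{ij}(s)\,ds\ge\omega$$
form a strongly connected graph on $\V$. For $n=1$, we require the self-loop to be such a link. No individual matrix $W(t)$ needs to be irreducible.

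\begin{lemma}\label{le:harnack}
Consider the model \eqref{sirs} on a uniformly connected network. There are $\theta,c>0$ such that, for every solution and every $t\ge0$, all coordinates of $p(t+\theta)$ are at least $c|y(t)|$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:prelim}.\end{proof}

Let $M(t)\ge0$ be the fundamental matrix, with $M(0)=I$, of the linearized equation $\dot y=(W(t)-[\gamma])y$. Define its growth rate
$$\Lambda=\liminf_{t\to\infty}\frac1t\log|M(t)|.$$

\begin{lemma}\label{le:mean}
Consider the model \eqref{sirs} on a uniformly connected network. There is $c'>0$ with the following property. For every compact $K\subset\X^\circ$, there is $C_K$ such that all solutions starting in $K$ satisfy
$$\int_0^t|y(s)|\,ds\ge c'\log|M(t)|-C_K,\qquad\forall t\ge0.$$
\end{lemma}
\begin{proof}See Appendix~\ref{app:prelim}.\end{proof}

\section{Contraction}\label{sec:contraction}

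In this section, we show that the flow is nonexpansive whenever
\begin{equation}\label{cond}
\gamma_i\le2\delta_i,\qquad\forall i\in\V.
\end{equation}

Fix a solution in $\X^\circ$. An infinitesimal perturbation of it has components $\tp_i=(\tx_i,\ty_i,\tz_i)$ in the plane $\mathcal T=\{\tx+\ty+\tz=0\}$. With the node index dropped, the variational equation is
\begin{equation}\label{var}
\begin{cases}
\dot{\tx}=-u(\tx+vx)+\delta\tz\\
\dot{\ty}=u(\tx+vx)-\gamma\ty\\
\dot{\tz}=\gamma\ty-\delta\tz,
\end{cases}
\end{equation}
where $v_i=(W\ty)_i/(Wy)_i$ if $u_i>0$, and $v_i=0$ otherwise. In the first case $v_i$ is a weighted average of the ratios $\ty_j/y_j$, so that
\begin{equation}\label{vbound}
|v_i|\le\max_j|\ty_j|/y_j.
\end{equation}
Nonexpansiveness will use nothing else about the network.

On $\Delta^\circ\times\mathcal T$, define
\begin{equation}\label{slack}
F=y-\ty-\frac{\tx_+^2}{2x},\quad Z=z-\tz,\quad G=\frac43-\frac{\tx^2}{x}.
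\end{equation}
These functions are $C^1$, concave in $\tp$, and positive at $\tp=0$. Let $\B_p$ be the set of $\tp$ in $\mathcal T$ such that all three are nonnegative at both $(p,\tp)$ and $(p,-\tp)$. On $\B_p$,
\begin{equation}\label{box}
|\ty|\le y,\qquad|\tz|\le z,\qquad|\tx|\le y+z=1-x.
\end{equation}
Thus $\B_p$ is a compact, convex, symmetric neighborhood of $0$. It is therefore the unit ball of a norm $\|\cdot\|_p$. Explicitly, $\|\tp\|_p$ is the largest of the numbers
$$\frac{|\tz|}{z},\qquad\frac{\sqrt3\,|\tx|}{2\sqrt x},\qquad\frac{\pm\ty+\sqrt{\ty^2+2y(\pm\tx)_+^2/x}}{2y},$$
where the two signs agree. In particular, it is locally Lipschitz in $(p,\tp)$. On $\X^\circ$, we set $\|\tp\|_p=\max_i\|\tp_i\|_{p_i}$.

The next lemma shows that no input with $|v|\le1$ can push a perturbation out of the unit ball.

\begin{lemma}\label{le:node}
Let $\gamma\le2\delta$, $p\in\Delta^\circ$, $\tp\in\B_p$, $u\ge0$, and $|v|\le1$. Set $\xi=\tx/x$. Then the derivatives along the single-node equations \eqref{sirs} and \eqref{var} satisfy:
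\begin{enumerate}
\item[(i)] $\dot F\ge-(\gamma+\delta\xi_+)F$;
\item[(ii)] $\dot Z\ge\gamma F-\delta Z$;
\item[(iii)] $\dot G\ge(ux+\delta z)|\xi|(|\xi|-2)$.
\end{enumerate}
Moreover, $G=0$ implies $|\xi|\ge2$, with strict inequality if $|\tz|<z$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:node}.\end{proof}

Any exposure to infection makes the estimate strict.

\begin{lemma}\label{le:strict}
Let $\gamma\le2\delta$, let $K\subset\Delta^\circ$ be compact, and let $\tau,\bar w,a>0$. There is $\beta\in(0,1)$ with the following property. Suppose that $(p,\tp)$ solves the single-node equations \eqref{sirs} and \eqref{var} on $[0,\tau]$, with $p(0)\in K$ and measurable inputs satisfying
$$0\le u\le\bar w,\qquad\int_0^\tau u\ge a,\qquad|v|\le1.$$
If $\|\tp(t)\|_{p(t)}\le1$ on $[0,\tau]$, then $\|\tp(\tau)\|_{p(\tau)}\le\beta$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:strict}.\end{proof}

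\begin{theorem}\label{th:contraction}
Consider the model \eqref{sirs} with rates satisfying \eqref{cond}. For a solution $p$ in $\X^\circ$ and a solution $\tp$ of the variational equation along it, let $N(t)=\|\tp(t)\|_{p(t)}$. Then:
\begin{enumerate}
\item[(i)] on every network, $N$ is nonincreasing;
\item[(ii)] on a uniformly connected network, for every $\eps>0$ there is $\beta\in(0,1)$, independent of $p$, $\tp$, and $t$, such that
$$|y(t)|\ge\eps\quad\Longrightarrow\quad N(t+\theta+\tau)\le\beta N(t).$$
\end{enumerate}
\end{theorem}
\begin{proof}
We may assume $\tp(0)\ne0$, so that $N$ never vanishes.

(i) The function $N$ is locally Lipschitz. It thus suffices to prove $\dot N(t)\le0$ at each $t>0$ where $p$, $\tp$, and $N$ are differentiable and the equations hold. After multiplying $\tp$ by a nonzero constant, we may assume that $N(t)=1$ and that $H(p_i(t),\tp_i(t))=0$ for some node $i$ and some $H$ in $\{F,Z,G\}$.

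The function $s\mapsto H(p_i(s),\tp_i(s)/N(s))$ is nonnegative and vanishes at $s=t$. Its derivative there is zero, that is,
$$\dot H=\dot N(t)\,\nabla_{\tp}H\cdot\tp_i.$$
By \eqref{vbound} and \eqref{box}, $|v_i|\le1$, so Lemma~\ref{le:node} gives $\dot H\ge0$. By concavity, $\nabla_{\tp}H\cdot\tp_i\le-H(p_i,0)<0$. Hence $\dot N(t)\le0$.

(ii) Normalize $N(t)=1$. By (i), $N\le1$ and $|v_i|\le1$ from time $t$ on. By Lemma~\ref{le:harnack}, all coordinates of $p(t+\theta)$ are at least $c\eps$. Since $\dot y_j\ge-\bar\gamma y_j$, uniform connectivity gives
$$\int_{t+\theta}^{t+\theta+\tau}u_i\ge\omega c\eps e^{-\bar\gamma\tau},\qquad\forall i\in\V.$$
The claim follows by applying Lemma~\ref{le:strict} at each node.
\end{proof}

\begin{remark}
The norm does not involve the rates, and the proof of (i) is pointwise in time. Hence (i) also holds for bounded measurable rates with $0<\gamma_i(t)\le2\delta_i(t)$.
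\end{remark}

\section{Stability analysis}\label{sec:stability}

We now turn the infinitesimal estimates into global statements.

\subsection{General time-varying networks}

\begin{theorem}\label{th:merge}
Consider the model \eqref{sirs} on a uniformly connected network, with rates satisfying \eqref{cond}. Let $p$ and $p'$ be infected solutions. Then:
\begin{enumerate}
\item[(i)] $|p(t)-p'(t)|\to0$ as $t\to\infty$;
\item[(ii)] if $\Lambda>0$, then $|p(t)-p'(t)|=O(e^{-\lambda t})$ for some $\lambda>0$ independent of the solutions, and $\liminf_{t\to\infty}t^{-1}\int_0^ty_i>0$ for every node $i$.
\end{enumerate}
\end{theorem}
\begin{proof}
Shifting the time origin by $\theta$ preserves $\Lambda$ and uniform connectivity. By Lemma~\ref{le:harnack}, we may therefore assume that $p(0)$ and $p'(0)$ lie in $\X^\circ$. For $s\in[0,1]$, let $p^s$ be the solution starting at $(1-s)p(0)+sp'(0)$. Then $\partial_sp^s$ solves the variational equation. Let $N^s(t)$ be its norm, and note that $N^s(0)$ is bounded in $s$. By \eqref{box},
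\begin{equation}\label{path}
|p(t)-p'(t)|\le\int_0^1N^s(t)\,|y^s(t)+z^s(t)|\,ds.
\end{equation}

(i) Fix $s$. If $y^s(t)\to\0$, then $z^s(t)\to\0$ too. Otherwise, $|y^s(t)|$ exceeds some $\eps>0$ at arbitrarily large times, and Theorem~\ref{th:contraction} gives $N^s(t)\to0$. In both cases the integrand in \eqref{path} tends to zero, and it is bounded by $N^s(0)$. Dominated convergence proves the claim.

(ii) Let $\eps=c'\Lambda/4$. By Lemma~\ref{le:mean}, there is $C$ such that $\int_0^t|y^s|\ge2\eps t-C$ for all $s$ and $t$. Together with Lemma~\ref{le:harnack}, this proves the claim on the averages.

Since $|y^s|\le1$, the closed set of times in $[0,t]$ at which $|y^s|\ge\eps$ has measure at least $\eps t-C$. It therefore contains at least $(\eps t-C)/(\theta+\tau)$ points spaced at least $\theta+\tau$ apart. By Theorem~\ref{th:contraction},
$$N^s(t+\theta+\tau)\le\beta^{(\eps t-C)/(\theta+\tau)}N^s(0),$$
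and \eqref{path} gives the exponential rate.
\end{proof}

Theorem~\ref{th:merge} assumes no recurrence of $W$. In particular, it applies to every uniformly connected realization of a randomly switching network.

\subsection{Periodic networks}

For a $T$-periodic network, let $\Pi:\X\to\X$ be the period map $p(0)\mapsto p(T)$, and let $\mu$ be the spectral radius of $M(T)$. Part (i) below is of the kind proved in \cite{WZ}, and is included for completeness.

\begin{corollary}\label{co:periodic}
Consider the model \eqref{sirs} on a $T$-periodic network such that $\int_0^TW$ is nonzero and irreducible, with rates satisfying \eqref{cond}. Then:
\begin{enumerate}
\item[(i)] if $\mu\le1$, the disease-free equilibrium is globally asymptotically stable;
\item[(ii)] if $\mu>1$, there is exactly one infected $T$-periodic solution. It lies in $\X^\circ$, is exponentially stable, and attracts every infected solution.
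\end{enumerate}
\end{corollary}
\begin{proof}
The network is uniformly connected, and $\Lambda=T^{-1}\log\mu$. The matrix $M(T)\ge e^{-\bar\gamma T}(I+\int_0^TW)$ is irreducible, so it has a left eigenvector $w>\0$ with eigenvalue $\mu$.

Suppose that some solution $p$ does not converge to the disease-free equilibrium. Then the sequence $p(kT)$ has a limit point $p^*$ with $y^*\ne\0$. Theorem~\ref{th:merge}(i), applied to $p(\cdot)$ and $p(\cdot+T)$, gives $\Pi(p^*)=p^*$. The periodic solution $p^*(t)$ lies in $\X^\circ$ by Lemma~\ref{le:harnack}. By variation of constants,
$$(M(T)-I)y^*(0)=\int_0^TM(T)M(s)^{-1}[y^*+z^*]Wy^*\,ds.$$
The right-hand side is nonnegative and nonzero. Multiplying by $w^\top$ gives $\mu>1$.

(i) By the above, all solutions converge to the disease-free equilibrium. Since $w>\0$ and $\mu\le1$, $M(t)$ is bounded. Stability follows from $y(t)\le M(t)y(0)$ and \eqref{zbound}.

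(ii) By Theorem~\ref{th:merge}(ii), infected solutions do not die out, so $p^*$ exists. It attracts every infected solution, and hence is unique. By Theorem~\ref{th:contraction}, some power of the Jacobian $\nabla\Pi(p^*)$ is a strict contraction for $\|\cdot\|_{p^*}$. This gives exponential stability.
\end{proof}

For constant $W$, the inequality $\mu>1$ is equivalent to $R_0=\rho([\gamma]^{-1}W)>1$. Corollary~\ref{co:periodic} thus contains the conjecture of \cite{GC} for rates satisfying \eqref{cond}. We make no claim about that conjecture for other rates.

\section{Chaotic dynamics}\label{sec:chaos}

In this section, we show that \eqref{cond} cannot be relaxed at any node when $n\ge3$. Label the nodes $0,1,\dots,m$, with $m=n-1\ge2$, and assume that
\begin{equation}\label{bad}
\gamma_0>2\delta_0.
\end{equation}
The rates of the nodes $1,\dots,m$, which we call \emph{registers}, are arbitrary. A periodic network is \emph{regular} if $W$ is $C^\infty$ and every $W(t)$ is symmetric with positive entries.

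The following heuristic explains the factor two. After an outbreak at node $0$, infection decays like $e^{-\gamma_0t}$ and immunity like $e^{-\delta_0t}$. If the node is then exposed to an infection of size $\eps$, its response is reduced by the relative amount $z_0$. This inhibition competes with saturation, of relative size $\eps$, and with leftover infection, of relative size $y_0/\eps$. It dominates both for some $\eps$ exactly when $y_0\ll z_0^2$, which is what \eqref{bad} eventually ensures.

To make this precise, let $\eps>0$ be small and $L=\log(1/\eps)$. A state is \emph{resting}, with \emph{content} $\ell\in\R^m$, if
$$y_j=\eps e^{\ell_j}\ \ (j\ge1),\qquad y_0\le\eps^3,\qquad z_i\le\eps L\ \ (i\ge0).$$
For compact $K\subset\R^m$, let $\D_\eps(K)$ be the set of resting states with content in $K$. If $K$ is a box and $\eps$ is small, then $\D_\eps(K)$ is a box in the coordinates $(\ell,y_0,z)$.

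A \emph{schedule} is a piecewise constant, symmetric, nonnegative matrix function on a bounded time interval. A continuous map $f:\R^m\to\R^m$ is \emph{realizable} if the following holds for every compact $K$, every $\eta>0$, and all sufficiently small $\eps$: there is one schedule that steers every state in $\D_\eps(K)$, with content $\ell$, to a resting state with content within $\eta$ of $f(\ell)$. Locally uniform limits of realizable maps are realizable. So are compositions, by concatenation of schedules and uniform continuity on compact sets.

\begin{lemma}\label{le:gates}
Assume \eqref{bad}, and let $j\ne k$ be registers. The following maps, which change only $\ell_j$, are realizable:
\begin{enumerate}
\item[(i)] \emph{shift:} $\ell_j\leftarrow\ell_j+c$, for $c\in\R$;
\item[(ii)] \emph{copy:} $\ell_j\leftarrow\ell_k$;
\item[(iii)] \emph{inhibition:} $\ell_j\leftarrow\ell_j-ce^{\ell_k}$, for $c\ge0$.
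\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:gates}.\end{proof}

\begin{lemma}\label{le:smooth}
Let $f$ be realizable, $K$ compact, and $\eta>0$. For all small $\eps$, there is a regular network whose period map sends every state in $\D_\eps(K)$, with content $\ell$, to a resting state with content within $\eta$ of $f(\ell)$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:smooth}.\end{proof}

\begin{theorem}\label{th:chaos}
Consider the model \eqref{sirs} with $n\ge3$ and rates violating \eqref{cond}. There are a regular network, of some period $T$, and disjoint compact sets $\D_0,\D_1\subset\X\setminus\{y=\0\}$ such that, for every binary sequence $(s_k)_{k\ge0}$, some solution satisfies
$$p(kT)\in\D_{s_k},\qquad\forall k\ge0.$$
If the sequence has period $r$, the solution can be chosen $rT$-periodic. In particular, $\Pi$ has at least two infected fixed points, periodic points of every least period, and topological entropy at least $\log2$.
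\end{theorem}
\begin{proof}
Let $\phi(s)=s+4-e^s$. Apply $\ell_2\leftarrow\ell_1$, then $\ell_1\leftarrow\ell_1+4-e^{\ell_2}$, and then copy $\ell_1$ to all other registers. This realizes $\ell\mapsto\phi(\ell_1)\1$. Hence $\ell\mapsto\psi(\ell_1)\1$ is realizable, where $\psi=\phi\circ\phi$. Direct evaluation gives
$$\psi(-4)>2.9,\quad\psi(-1)<-7,\quad\psi(0)<-13,\quad\psi(2)>2.3.$$
Since $\phi$ is concave with maximum $3$, it maps $[-4,2]$ into $[-2,3]$, and $[-2,3]$ into $[-14,3]$.

Let $J_0=[-4,-1]$, $J_1=[0,2]$, and $K_s=J_s\times[-15,15]^{m-1}$. Apply Lemma~\ref{le:smooth} with $K=K_0\cup K_1$ and $\eta=1/4$, and set $\D_s=\D_\eps(K_s)$. In the coordinates $(\ell,y_0,z)$, the map $\Pi$ has two properties on each box $\D_s$:
\begin{enumerate}
\item[(a)] its $\ell_1$-component is above $2$ on one of the two faces where $\ell_1$ is extreme, and below $-4$ on the other;
\item[(b)] each of its other components stays in the range of that coordinate, which is the same for $\D_0$ and $\D_1$.
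\end{enumerate}

Let $(s_k)$ have period $r$. On the box $\prod_{k=0}^{r-1}\D_{s_k}$, consider the equations $\Pi(p^k)-p^{k+1}=0$, written in these coordinates, with indices modulo $r$. Pair the $\ell_1$-component of the $k$th equation with the $\ell_1$-coordinate of $p^k$. Pair each other component with the same coordinate of $p^{k+1}$. By (a) and (b), each component is nonnegative on one face of its paired coordinate and nonpositive on the opposite face. The Poincar\'e--Miranda theorem \cite{Kulpa} states that a continuous map on a box with this property has a zero. This zero is the required periodic orbit.

Every finite word is thus followed by some orbit, and compactness extends this to every infinite sequence. Orbits following different words of length $r$ are separated by at least the distance between $\D_0$ and $\D_1$ within $r$ steps. This gives the entropy bound.
\end{proof}

Theorems~\ref{th:merge} and~\ref{th:chaos} give the announced characterization.

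\begin{corollary}\label{co:iff}
Let $n\ge3$. For positive rate profiles $\gamma$ and $\delta$, the following are equivalent:
\begin{enumerate}
\item[(i)] $\gamma_i\le2\delta_i$ for every node $i$;
\item[(ii)] on every uniformly connected network, any two infected solutions converge to each other;
\item[(iii)] for every $T>0$, every regular $T$-periodic network has at most one infected $T$-periodic solution.
\end{enumerate}
\end{corollary}
\begin{proof}
Theorem~\ref{th:merge} shows that (i) implies (ii), which clearly implies (iii). By Theorem~\ref{th:chaos}, (iii) implies (i).
\end{proof}

With more registers, a single node violating \eqref{cond} is enough to approximate any dynamics.

\begin{theorem}\label{th:universal}
Consider the model \eqref{sirs} with $n\ge2d+3$, where $d\ge1$, and assume \eqref{bad}. Let $g$ be a continuous map from $Q=[-1,1]^d$ into its interior, and let $\eta>0$. There are a regular network, a number $\eps>0$, and a compact set $\D\subset\X$ with nonempty relative interior, such that $\Pi(\D)\subseteq\D$, the map $\pi(p)=(\log(y_j/\eps))_{j=1}^d$ sends $\D$ onto $Q$, and
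$$|\pi(\Pi(p))-g(\pi(p))|\le\eta,\qquad\forall p\in\D.$$
\end{theorem}
\begin{proof}
We may assume that $\eta$ is smaller than the distance from $g(Q)$ to the boundary of $Q$. Use the registers $1,\dots,d$ as inputs, $d+1,\dots,2d$ as outputs, and $a=2d+1$, $b=2d+2$ as workspace. Write $r=(e^{\ell_1},\dots,e^{\ell_d})$.

The step $\ell_b\leftarrow\ell_a$ followed by $\ell_a\leftarrow\ell_a+1-e^{\ell_b}$ acts on $e^{\ell_a}$ by $s\mapsto se^{1-s}$. This map sends $(0,\infty)$ into $(0,1]$, is increasing on $(0,1]$, and exceeds the identity on $(0,1)$. Its iterates therefore converge to $1$ locally uniformly. Hence the reset $(\ell_a,\ell_b)\leftarrow(0,0)$ is realizable.

Let $j$ be an output, $\alpha\in\R_+^d$, and $c\ge0$. A reset followed by inhibitions by the inputs gives $\ell_a=-\alpha\cdot r$ and $\ell_b=0$. The inhibition $\ell_j\leftarrow\ell_j-ce^{\ell_a}$ then subtracts $ce^{-\alpha\cdot r}$ from $\ell_j$. Alternatively, the steps
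$$\ell_b\leftarrow\ell_b-se^{\ell_a},\qquad\ell_j\leftarrow\ell_j+\frac cs-\frac cse^{\ell_b}$$
add $ce^{-\alpha\cdot r}$ to $\ell_j$ in the locally uniform limit $s\downarrow0$. The outputs can first be set to zero by a reset and copies. Thus each of them can be given any linear combination of the functions $e^{-\alpha\cdot r}$, without changing the inputs.

These combinations form an algebra that contains the constants and separates the points of $Q$. By the Stone--Weierstrass theorem, the outputs can be made equal to $\hat g(\ell_1,\dots,\ell_d)$, with $|\hat g-g|\le\eta/2$ on $Q$. Copy the outputs to the inputs, and then copy register $1$ to the registers $d+1,\dots,m$. This realizes $(\hat g,\hat g_1,\dots,\hat g_1)$. Finally, apply Lemma~\ref{le:smooth} with $K=[-1,1]^m$ and tolerance $\eta/2$, and take $\D=\D_\eps(K)$.
\end{proof}

One conclusion of the static theory survives for all rates and all $n$. However irregular a solution is, its long-run average is controlled by the monotone map of \cite{GC}.

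\begin{proposition}\label{pr:average}
Consider the model \eqref{sirs} with arbitrary positive rates and $W(t)\le\bar W$ for all $t$, where $\bar W$ is constant and irreducible. Let $y^*$ be the infected profile at the endemic equilibrium for $\bar W$, or $y^*=\0$ if there is none. Then every solution satisfies
$$\limsup_{t\to\infty}\frac1t\int_0^ty_i(s)\,ds\le y_i^*,\qquad\forall i\in\V.$$
\end{proposition}
\begin{proof}See Appendix~\ref{app:average}.\end{proof}

\section{Conclusion}

We have shown that, with at least three nodes, the infected solutions of the SIRS model merge on every uniformly connected network exactly when $\gamma_i\le2\delta_i$ at all nodes. Under this condition, one explicit metric is nonexpansive for all networks at once. If it fails at one node, a suitable periodic undirected network generates chaos.

For one or two nodes, the condition is sufficient, but we do not know the sharp constant. It also remains to be determined how large the temporal variation of the network must be to generate chaos when \eqref{cond} fails.

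\appendices

\section{Proofs of Lemmas~\ref{le:harnack} and~\ref{le:mean}}\label{app:prelim}

\emph{Lemma~\ref{le:harnack}.} Since $u_i\le\bar w$, we have
$$\dot y_i\ge-\gamma_iy_i,\quad\dot z_i=\gamma_iy_i-\delta_iz_i,\quad\dot x_i\ge\delta_iz_i-\bar wx_i.$$
Integrate these in order over a unit interval. This gives $c_0\in(0,1)$ such that both $y_i(s+1)$ and $z_i(s+1)$ are at least $c_0y_i(s)$, and
\begin{equation}\label{xlow}
x_i(s+1)\ge c_0\big(x_i(s)+y_i(s)+z_i(s)\big)=c_0.
\end{equation}
For $s\ge1$, variation of constants then yields
$$y_i(s+\tau)\ge e^{-\bar\gamma\tau}\Big(y_i(s)+c_0\sum_jy_j(s)\int_s^{s+\tau}W_{ij}\Big).$$
Let $c_1=e^{-\bar\gamma\tau}\min\{1,c_0\omega\}$. If $y_j(s)\ge a$ on a nonempty proper subset of $\V$, strong connectivity gives $y_i(s+\tau)\ge c_1a$ on a strictly larger subset. Start at $s=t+1$ with $a=c_0|y(t)|$, iterate $n-1$ times, and wait one more unit of time. The claim follows with $\theta=2+(n-1)\tau$ and $c=c_0^2c_1^{n-1}$.\qed

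\emph{Lemma~\ref{le:mean}.} For $t\ge\theta$, we have $|y(t)|\le e^{\bar w\theta}|y(t-\theta)|$. Lemma~\ref{le:harnack} thus gives $u_i(t)\le Cy_i(t)$, with $C=\bar we^{\bar w\theta}/c$. Setting $q=\sum_i(y_i+z_i)$, we obtain
$$\dot y\ge(W-[\gamma])y-Cqy,\qquad t\ge\theta.$$
There is $c_K>0$ such that $y(\theta)\ge c_KM(\theta)\1$ for all solutions starting in $K$. The comparison principle for cooperative linear systems gives
$$y(t)\ge c_Ke^{-C\int_\theta^tq}M(t)\1.$$
Since $|y|\le1$, it follows that $C\int_0^tq\ge\log|M(t)|+\log c_K$. Finally, $\delta_i\int_0^tz_i\le1+\gamma_i\int_0^ty_i$. This proves the claim for $t\ge\theta$, and enlarging $C_K$ covers $t<\theta$.\qed

\section{Proof of Lemma~\ref{le:node}}\label{app:node}

From \eqref{sirs} and \eqref{var}, $\dot\xi=-uv+\delta(\tz-z\xi)/x$. Hence
\begin{equation}\label{xxi}
-\frac d{dt}(x\xi^2)=ux(\xi^2+2v\xi)+\delta(z\xi^2-2\xi\tz),
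\end{equation}
and the same identity holds with $\xi_+$ in place of $\xi$.

Claim (iii) follows from \eqref{xxi}, $|v|\le1$, and $|\tz|\le z$. If $G=0$, then $x=4/(3\xi^2)$. The bound $x|\xi|\le1-x$ in \eqref{box} becomes $4(1+|\xi|)\le3\xi^2$, that is, $|\xi|\ge2$. These inequalities are strict if $|\tz|<z$.

Claim (ii) follows from $\dot Z=\gamma(y-\ty)-\delta Z$ and $y-\ty\ge F$.

For (i), identity \eqref{xxi} gives
$$\dot F=uxP-\gamma(y-\ty)+\delta\big(\tfrac12z\xi_+^2-\xi_+\tz\big),$$
where $P=1-v-\xi+v\xi_++\tfrac12\xi_+^2$. Substitute $y-\ty=F+\tfrac12x\xi_+^2$ and $-\tz=x\xi+y-F-\tfrac12x\xi_+^2$. We get
\begin{equation}\label{key}
\dot F+(\gamma+\delta\xi_+)F=uxP+\frac{2\delta-\gamma}2x\xi_+^2+\frac\delta2\xi_+E,
\end{equation}
where $E=2y+z\xi-x\xi^2$. We show that the three terms on the right are nonnegative.

For the first one,
\begin{equation}\label{P}
P=\begin{cases}1-v+|\xi|&\text{if }\xi\le0,\\[2pt]\frac{1+v}4\xi^2+\frac{1-v}4(\xi-2)^2&\text{if }\xi\ge0.\end{cases}
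\end{equation}
The second is nonnegative because $\gamma\le2\delta$. For the third, let $\xi>0$, and recall that $x\xi\le y+z$ by \eqref{box}. If $\xi\le2$, we use $x\xi^2\le\xi(y+z)$. If $\xi\ge2$, then $y+z\ge2x$, so $y+z\ge2/3$, and $G\ge0$ gives $x\xi^2\le4/3\le2(y+z)$. Therefore
\begin{equation}\label{E}
E\ge\begin{cases}(2-\xi)y&\text{if }0<\xi\le2,\\(\xi-2)z&\text{if }\xi\ge2,\end{cases}
\end{equation}
which completes the proof.\qed

\section{Proof of Lemma~\ref{le:strict}}\label{app:strict}

We first show that every trajectory as in the statement has $\|\tp(\tau)\|_{p(\tau)}<1$.

Suppose that $F(\tau)=0$. Since $F\ge0$ and $\xi$ is bounded, Lemma~\ref{le:node}(i) forces $F\equiv0$ on $[0,\tau]$. The three terms on the right of \eqref{key} then vanish almost everywhere. The last two are continuous, so they vanish everywhere. By \eqref{E}, at each time either $\xi\le0$ or $\xi=2$. By continuity, one of these alternatives holds on the whole interval.

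If $\xi\equiv2$, then $\gamma=2\delta$ and $E=0$. The latter means $\tx=2x=y+z$, so $\ty=-y$ by \eqref{box}. Now $F=0$ gives $y=x$, and hence $x\equiv y\equiv z\equiv1/3$. But then $\dot z=0$ requires $\gamma=\delta$, a contradiction.

If $\xi\le0$ throughout, then $\ty\equiv y$. Almost everywhere on the set $\{u>0\}$, which has positive measure, $P=0$. By \eqref{P}, at these times $v=1$ and $\tx=0$. Hence $\tz=-y$ and
$$\dot{\tx}=-ux-\delta y<0.$$
This is impossible, since an absolutely continuous function has zero derivative almost everywhere on its zero set.

Thus $F(\tau)>0$, and Lemma~\ref{le:node}(ii) gives
$$Z(\tau)\ge\gamma\int_0^\tau e^{-\delta(\tau-t)}F\,dt>0.$$
The same holds for $-\tp$, so $|\tz(\tau)|<z(\tau)$. If $G(\tau)=0$, then $|\xi(\tau)|>2$, and Lemma~\ref{le:node}(iii) gives $\dot G>0$ almost everywhere near $\tau$. This contradicts $G\ge0$. All constraints are therefore strict at time $\tau$, so the norm is less than $1$.

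Now suppose that no uniform $\beta$ exists. Take trajectories $(p^k,\tp^k)$, with inputs $(u^k,v^k)$, whose final norms tend to $1$. They are uniformly Lipschitz and stay in a compact subset of $\Delta^\circ\times\mathcal T$. Along a subsequence they converge uniformly, while $u^k\to u$ and $u^kv^k\to\hat u$ in the weak-$*$ topology of $L^\infty$. Since $|\hat u|\le u$, we can write $\hat u=uv$ with $|v|\le1$. The equations are affine in $(u,uv)$, so the limit solves them. It satisfies all the hypotheses and has final norm $1$, a contradiction.\qed

\section{Proof of Lemma~\ref{le:gates}}\label{app:gates}

All estimates are for $\eps\to0$, uniformly over resting initial states with content in a fixed compact set. None of the schedules depends on the state. Entries of $W$ that are not specified take their \emph{default} values: $W_{jj}=\gamma_j$ for every register $j$, and zero otherwise.

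By \eqref{zbound}, as long as $y_i=O(\eps)$, the bound $z_i\le\eps L$ persists and $1-x_i=O(\eps L)$. A node with no links other than its self-loop obeys
\begin{equation}\label{isolated}
\frac d{dt}\log y_i=W_{ii}-\gamma_i-W_{ii}(1-x_i).
\end{equation}
Hence the content of a register left at its default for a time $O(L)$ changes by $O(\eps L^2)$. At its default, node $0$ keeps satisfying the resting bounds.

\emph{(i)} Set $W_{jj}=2\gamma_j$ if $c\ge0$, and $W_{jj}=0$ otherwise, for a time $|c|/\gamma_j$. By \eqref{isolated}, $\ell_j$ changes by $c+O(\eps L)$.

\emph{Transfer.} The other two maps use the following procedure. Let $i\ne k$ be a node with $y_i=O(\eps^3)$ and $z_i\le\eps L$, and fix $s\in(0,1]$.

For one unit of time, set $W_{ii}=\gamma_i$ and $W_{ik}=W_{ki}=\eps$. Then $\dot y_i\le\eps y_k$ and $\dot y_k\le\eps y_i$, so $y_k=O(\eps)$ and $y_i=O(\eps^2)$. Consequently,
$$\dot y_k=O(\eps^2L),\qquad\dot y_i=\eps y_k+O(\eps^3L).$$
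Thus $\ell_k$ changes by $O(\eps L)$, and $y_i$ ends at $\eps^2e^{\ell_k}(1+o(1))$.

Next, remove the link and set $W_{ii}=2\gamma_i$ for a time $(2-s)L/\gamma_i$. By \eqref{isolated}, $y_i=O(\eps^s)$ during this interval, so $1-x_i=O(\eps^sL)$. Using \eqref{isolated} again, with $t$ measured from the start of the interval,
\begin{equation}\label{growth}
y_i(t)=\eps^2e^{\ell_k+\gamma_it}(1+o(1))
\end{equation}
uniformly in $t$. At the end, $y_i=\eps^se^{\ell_k}(1+o(1))$.

\emph{(ii)} Set $W_{jj}=0$ for a time $2L/\gamma_j$, so that $y_j=O(\eps^3)$. Then transfer from $k$ to $j$ with $s=1$.

\emph{(iii)} Write $\gamma=\gamma_0$ and $\delta=\delta_0$, and let
$$\kappa=\frac12-\frac\delta\gamma,\qquad h=\eps^{1-\kappa}.$$
By \eqref{bad}, $0<\kappa<1/2$. In particular, $\eps L^2=o(h)$. Consider the following cycle of four phases, whose total duration is $O(L)$.

\emph{Phase 1.} Transfer from $k$ to node $0$ with $s=\kappa$. Integrating the equation for $z_0$ by means of \eqref{growth}, we end with
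$$y_0=\eps^\kappa e^{\ell_k}(1+o(1)),\qquad z_0=\frac\gamma{\gamma+\delta}\eps^\kappa e^{\ell_k}(1+o(1)).$$

\emph{Phase 2.} Use the default values for a time $t=2L/\gamma$. Then $y_0$ is multiplied by $e^{-\gamma t}=\eps^2$, while
\begin{equation}\label{free}
z_0(t)=z_0(0)e^{-\delta t}+\frac{\gamma y_0(0)}{\gamma-\delta}\big(e^{-\delta t}-e^{-\gamma t}\big).
\end{equation}
Since $e^{-\delta t}=\eps^{1-2\kappa}$, we end with $y_0=O(\eps^{2+\kappa})$ and
$$z_0=\zeta:=C_1he^{\ell_k}(1+o(1)),\qquad C_1=\frac\gamma{\gamma+\delta}+\frac\gamma{\gamma-\delta}.$$

\emph{Phase 3.} Set $W_{0j}=W_{j0}=1$ for one unit of time. Both $y_0$ and $y_j$ stay $O(\eps)$, so $x_0=1-\zeta e^{-\delta t}+O(\eps)$ and
\begin{align*}
\dot y_j&=y_0+O(\eps^2L),\\
\dot y_0&=(1-\zeta e^{-\delta t})y_j-\gamma y_0+O(\eps^2).
\end{align*}
Let $A(\zeta)=Y(1)$, where $Y(0)=1$, $X(0)=0$, and
$$\dot Y=X,\qquad\dot X=(1-\zeta e^{-\delta t})Y-\gamma X.$$
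At the start of the phase, $y_0/y_j=O(\eps^{1+\kappa})$. By Gronwall's inequality, the phase multiplies $y_j$ by $A(\zeta)+O(\eps L)$.

The function $A$ is smooth. At $\zeta=0$, the linear system is cooperative and irreducible, and $Y\ge1$. The derivative of $(Y,X)$ with respect to $\zeta$ at $0$ solves that same system, with zero initial data and forcing $(0,-e^{-\delta t}Y)$. Hence $A'(0)<0$. With $C_2=-A'(0)/A(0)>0$, the change in $\ell_j$ is
$$\log A(0)-C_2\zeta+o(h).$$

\emph{Phase 4.} Shift $\ell_j$ by $-\log A(0)$ as in (i), with error $O(\eps L)$. Then use the default values for a time $3L/\delta$. Afterwards $y_0=O(\eps^7)$, and $z_0=O(h\eps^3)$ by \eqref{free}. The state is therefore resting again.

With $C=C_1C_2$, one cycle changes $\ell_j$ by $-Che^{\ell_k}+o(h)$, and every other content by $o(h)$. Given a compact set $K$, let $K'$ be the closed unit neighborhood of the set obtained from $K$ by all inhibitions of $j$ by $k$ with coefficient in $[0,c]$. On $K'$, the errors in one cycle are at most $h\sigma(\eps)$, for some $\sigma(\eps)\to0$.

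Repeat the cycle $\nu=\lfloor c/(Ch)\rfloor$ times. Suppose that the first $r\le\nu$ cycles start with content in $K'$. After them, the contents other than $\ell_j$ have moved by $O(\sigma(\eps))$. Hence register $j$ holds $\ell_j-rChe^{\ell_k}+O(\sigma(\eps))$, where $\ell$ is the initial content and the constants do not depend on $r$. For small $\eps$, the content is thus still in $K'$. By induction the estimate holds for $r=\nu$, which proves (iii).\qed

\section{Proof of Lemma~\ref{le:smooth}}\label{app:smooth}

Take a schedule with tolerance $\eta/2$, and append one unit of time at the default values. For small $\eps$, the final content is within $3\eta/4$ of $f(\ell)$, while
$$y_0\le e^{-\gamma_0}\eps^3,\qquad z_i\le e^{-\delta_i}\eps L+O(\eps)<\eps L.$$
The required upper bounds thus hold with a uniform margin.

Fix such an $\eps$. Extend the schedule periodically, convolve it with a narrow nonnegative mollifier, and add a small positive constant to every entry. The resulting network is regular, and can be made arbitrarily close to the schedule in $L^1$ over one period. By Gronwall's inequality, the two period maps are then uniformly close on $\X$, so the bounds persist.\qed

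\section{Proof of Proposition~\ref{pr:average}}\label{app:average}

The bound \eqref{xlow} does not use connectivity, so $\log x_i$ is bounded for $t\ge1$. From any sequence $t_k\to\infty$, extract a subsequence along which all the averages over $[1,t_k]$ used below converge. Denote their limits by $\langle\cdot\rangle$.

Fix a node and drop its index. The derivatives of $\log x$, $z$, and $z^2$ have zero average, so
$$\langle u\rangle=\delta\langle z/x\rangle,\quad\gamma\langle y\rangle=\delta\langle z\rangle,\quad\gamma\langle yz\rangle=\delta\langle z^2\rangle.$$
Since $\langle z^2\rangle\ge\langle z\rangle^2$, it follows that
$$\langle xz\rangle=\langle z\rangle-(1+\delta/\gamma)\langle z^2\rangle\le\langle x\rangle\langle z\rangle.$$
The Cauchy--Schwarz inequality $\langle z\rangle^2\le\langle z/x\rangle\langle xz\rangle$ then gives $\gamma\langle y\rangle\le\langle u\rangle\langle x\rangle$.

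With $\alpha_i=\gamma_i/\delta_i$, we have $\langle x_i\rangle=1-(1+\alpha_i)\langle y_i\rangle\ge0$ and $\langle u\rangle\le\bar W\langle y\rangle$. Hence $\langle y\rangle\le\bar y$ and $\langle y\rangle\le\Phi(\langle y\rangle)$, where
$$\bar y_i=\frac1{1+\alpha_i},\qquad\Phi_i(y)=\frac{(\bar Wy)_i}{\gamma_i+(1+\alpha_i)(\bar Wy)_i}.$$
The map $\Phi$ is nondecreasing, and $\Phi^k(\bar y)\to y^*$ by \cite[Lemma~3 and Theorem~1]{GC}. Therefore $\langle y\rangle\le y^*$.\qed

\end{document}
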